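\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter1 }

\begin{document}

\begin{center}
{\bf Optimality of Strip Designs for Comparing Two Treatments\\
under Two-dimensional Interference and Stieltjes Covariances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Interference favors large treatment regions and spatial correlation favors small ones. This paper determines how a rectangular block should be divided between two treatments when both are present. The regions may have any shape, the side effects are arbitrary within a known range $r$, and the error covariance is a Stieltjes function of the Neumann Laplacian. This class contains white noise, the de Wijs process, the power laws of uniformity trials and their sums. We prove that the information per unit area of any design on the total effects is at most that of alternating strips of one width, simultaneously for all covariances in the class. Fitting the strips into a block of length $b>4r$ loses at most a fraction $4r/b$. When a best width divides $b$, the strips are universally optimal for every number of blocks. Strips of width $4r$, when they fit, are maximin efficient over the class. For more treatments, strips are optimal for any single contrast, again subject to divisibility. For the smoother thin-plate covariance, strips are not optimal.
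\end{abstract}

\section{Introduction}

In a field trial, a treatment often affects the response on nearby ground that carries another treatment. If the purpose is to choose one treatment for use on a whole field, the parameter of interest is the total effect. The usual protection against side effects of unknown form is then to discard the response close to each boundary. The discarded ground is called a guard area in agriculture (Langton, 1990), and the same device gives the fried-egg design of cluster trials (Hayes and Moulton, 2017). Large compact plots waste little ground. On the other hand, the errors are spatially correlated, so treatments are compared most precisely where they are close together. The experimenter must choose both the size and the shape of the plots.

For one-dimensional blocks with additive side effects, optimal designs for total effects were obtained by Bailey and Druilhet (2004) and Kong, Yuan and Zheng (2021). Hedayat, Xu and Zheng (2017) took up two-dimensional blocks and characterized the universally optimal designs for direct effects. Their optimality equations hold for every covariance matrix. However, they identify the supporting arrays only for covariances of type H, which lead to the same designs as uncorrelated errors. Under spatial correlation one has to search exponentially many arrays, and to repeat the search whenever the covariance changes. In the causal literature, Leung (2022, 2025) found the order of the number of square or globular clusters that balances bias and variance, in a randomization framework with no covariance model. Watson et al.\ (2026) formulate the choice of geometry as a $c$-optimal design problem to be solved by algorithms, and Cao et al.\ (2026) compare particular strip layouts. These results do not identify the best shape.

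We solve the problem for two treatments, with side effects that are arbitrary within a known range and with a covariance in the Stieltjes class of Section \ref{sec:notation}. All measurable layouts compete. The answer is a system of parallel strips of equal width. Moreover, every design is dominated by a single width for all covariances in the class at once, apart from the rounding needed to fit the strips into the block. The reduction from arbitrary planar layouts to one real parameter therefore does not require the covariance to be known. For three or more treatments we obtain optimal designs for a single contrast, but only an efficiency bound for the usual overall criteria.

The closest mathematical results are the recent proofs that lamellae minimize the Ohta--Kawasaki and Yukawa energies (Reggiani, 2026; arXiv:2612.39434). They concern a quadratic form in a $\pm1$-valued function plus its perimeter, and correspond formally to guard areas of vanishing width. Here the guard areas have positive width and may overlap, and the information is itself the value of a minimization problem on them. Our proof is based on the method of interior parallels (Sz.-Nagy, 1959; P\'olya, 1960; Payne and Weinberger, 1961), which Savo (2001) combined with Euler characteristics to study nodal lines. By itself that method fails for small isolated plots. The main technical step is a correction that handles such plots for the whole covariance class.

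Section \ref{sec:notation} sets up the model and the information matrix. Section \ref{sec:class} gives the complete class theorem, and Section \ref{sec:opt} derives optimal designs for known and for unknown covariance. Section \ref{sec:example} contains examples, including a covariance outside the class for which strips are not optimal. The geometric proofs are in the appendix.

\section{Notations and formulations}\label{sec:notation}

There are $t$ treatments and $n$ blocks, each a copy of $\Omega=[0,a]\times[0,b]$. A {\it layout} is a measurable map $s:\Omega\to\{1,\dots,t\}$, and a design is a list $d=(s_1,\dots,s_n)$ of layouts. Arrays of square plots are a special case. Fix the range of interference $r>0$. The {\it core} of treatment $i$ in $s$ is
\[
S_i=\{x\in\Omega:\ s(x')=i\mbox{ for all }x'\in\Omega\mbox{ with }|x'-x|<r\},
\]
and the complement of the cores is the {\it guard area}. The cores are compact. Different cores are at distance at least $2r$, as one sees by considering midpoints. The response in block $k$ is
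\begin{equation}\label{model}
Y_k(x)=\beta_k+\phi_{s_k(x)}+\gamma_k(x)+\varepsilon_k(x),\qquad x\in\Omega .
\end{equation}
Here $\beta_k$ is the block effect and $\phi_i$ is the total effect of treatment $i$. The side effect $\gamma_k\in L^2(\Omega)$ vanishes on the cores of $s_k$ and is otherwise unknown.

Let $0=\lambda_0<\lambda_1\leq\cdots$ be the eigenvalues of $-\Delta$ on $\Omega$ with Neumann boundary conditions. The orthonormal eigenfunctions are products of cosines, and $\hat h_l$ denotes the $l$th coefficient of $h\in L^2(\Omega)$. The errors are generalized random fields with mean zero, uncorrelated between blocks, and
\[
{\rm Var}\Big(\int_\Omega h\,\varepsilon_k\Big)=\sum_{l\geq1}\frac{\hat h_l^2}{g(\lambda_l)}\qquad\mbox{whenever }\int_\Omega h=0 .
\]
Thus $1/g$ is the spectral density as a function of the squared frequency. Let $\G$ be the class of $g$ for which $1/g$ is a nonzero {\it Stieltjes function}, that is,
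\begin{equation}\label{stieltjes}
\frac1{g(\lambda)}=\theta_0+\int_{[0,\infty)}\frac{\mu(d\kappa)}{\lambda+\kappa^2}\in(0,\infty),\qquad\lambda>0,
\end{equation}
with $\theta_0\geq0$ and $\mu$ a nonnegative measure.

The constant in (\ref{stieltjes}) is white noise, and $1/(\lambda+\kappa^2)$ is the continuous form of the first-order conditional autoregression. Its intrinsic case $1/\lambda$ is the de Wijs process (Besag and Mondal, 2005). White noise plus the de Wijs process is the model that McCullagh and Clifford (2006) found to describe a wide range of crop yields. The class also contains $g=\lambda^\theta$ for $0<\theta<1$, which gives the power-law covariances associated with the variance law of Smith (1938); see Whittle (1956). It does not contain the Mat\'ern covariances of positive smoothness.

By Theorem 7.3 of Schilling, Song and Vondra\v cek (2012), $\G$ consists exactly of the nonzero complete Bernstein functions
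\begin{equation}\label{cbf}
g(\lambda)=m_0+m_\infty\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+\kappa^2}\,m(d\kappa),
\end{equation}
where $m_0,m_\infty\geq0$ and $m$ is a nonnegative measure with $\int(1+\kappa^2)^{-1}m(d\kappa)<\infty$. We call $g$ {\it simple} if $m_\infty=0$ and $m$ has finite support.

Put $E_g(y)=\sum_{l\geq1}g(\lambda_l)\hat y_l^2$. Eliminating the block and side effects gives the information matrix $C_d=\sum_kC_{s_k}$ for $\phi$, where
\begin{equation}\label{info}
\phi'C_s\phi=\min\{E_g(y):\ y=\phi_i\mbox{ a.e. on }S_i,\ 1\leq i\leq t\}.
\end{equation}
Indeed, the mean of $\int hY_k$ is free of the nuisance parameters exactly when $h$ vanishes on the guard area and has integral zero. By Hilbert space duality, (\ref{info}) is the supremum over such $h$ of the squared mean divided by the variance. Consequently the infimum of the variances of linear unbiased estimators of a contrast $c'\phi$ is
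\[
V_d(c)=\sup_{\phi:\,c'\phi\neq0}\frac{(c'\phi)^2}{\phi'C_d\phi}.
\]
Plot totals are linear functionals of $Y_k$, so our upper bounds on information remain valid when only plot totals are recorded.

For $t=2$, let $I_g(s)$ be the value of (\ref{info}) at $\phi=(1,-1)'$, and let $I_g(d)=\sum_kI_g(s_k)$. This number determines $C_d$, and the variance for $\phi_1-\phi_2$ is $4/I_g(d)$. A design is universally optimal in the sense of Kiefer (1975) if and only if it maximizes $I_g(d)$.

\begin{lemma}\label{lem:approx}
For every $g\in\G$ there are simple $g_q\in\G$ such that $I_{g_q}(s)\to I_g(s)$ as $q\to\infty$, for every two-treatment layout $s$ of every rectangle.
\end{lemma}

\begin{proof}
In (\ref{cbf}), replace $m_\infty\lambda$ by $m_\infty q^2\lambda/(\lambda+q^2)$, restrict $m$ to $[1/q,q]$, and round $\kappa$ up to a multiple of $1/q$. Then $g_q\leq g$ and $g_q\to g$ pointwise, so $I_{g_q}(s)\leq I_g(s)<\infty$. Let $y_q$ be a minimizer for $g_q$ with its mean subtracted. Since $g_q(\lambda_l)\geq g_q(\lambda_1)\to g(\lambda_1)>0$, the $y_q$ are bounded in $L^2$. Every weak limit point satisfies the constraints in (\ref{info}) up to an additive constant. Fatou's lemma gives $I_g(s)\leq\liminf_qI_{g_q}(s)$.
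\end{proof}

\section{The complete class}\label{sec:class}

In this section $t=2$. Say that a width $w>2r$ {\it fits} if $b/w$ is an integer. The {\it strip layout} $s_w$ then assigns treatment 1 where $\cos(\pi x_2/w)>0$ and treatment 2 elsewhere. It consists of alternating strips of width $w$, with a half strip at each end of the block. Let $d_w$ be the design that uses $s_w$ in all $n$ blocks. For every $w>2r$ define
\begin{equation}\label{strip}
i_g(w)=\min\Big\{\frac12\sum_{l\ {\rm odd}}g\Big(\frac{\pi^2l^2}{w^2}\Big)y_l^2:\ \sum_{l\ {\rm odd}}y_l\cos\frac{\pi lx}{w}=1\mbox{ for a.e. }|x|\leq\frac w2-r\Big\},
\end{equation}
where $l$ runs over the positive odd integers.

If $w$ fits, then $I_g(d_w)=nab\,i_g(w)$. To see this, extend a function $y$ in (\ref{info}) evenly to the torus with sides $2a$ and $2b$. Average it over translations in $x_1$ and over the group generated by $y\mapsto-y(x_1,x_2+w)$. The constraints are preserved, the energy does not increase by convexity, and the result has the form used in (\ref{strip}).

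The next two results are proved in the appendix.

\begin{lemma}\label{lem:mono}
For $g\in\G$, the function $w\,i_g(w)$ is nondecreasing on $(2r,\infty)$, and $i_g(w)/(1-2r/w)$ is nonincreasing there.
\end{lemma}

\begin{proposition}\label{prop:key}
To each layout $s$ one can assign a number $u_s\in[0,1]$, positive when both cores are nonempty, with the following property. For each simple $g\in\G$ and each $R>r$ there are constants $A\geq0$ and $B$, depending only on $g$, $r$ and $R$, such that
\begin{equation}\label{key}
A+B\,\frac rR=i_g(2R)\qquad\mbox{and}\qquad I_g(s)\leq ab\,(A+Bu_s)\quad\mbox{for all }s.
\end{equation}
\end{proposition}

Roughly, $u_s$ is the fraction of the block taken by the guard area after each treatment region without a core has been given to the other treatment. Strips of width $2R$ have guard fraction $r/R$. So (\ref{key}) is a linear bound that is sharp at each strip width in turn, and not only at the best one. It is essential that $u_s$ does not depend on $g$.

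\begin{theorem}\label{thm:class}
Under Model (\ref{model}) with $t=2$, let $d$ be any design.

\noindent$(i)$ There is a width $w>2r$, not depending on $g$, such that
\[
I_g(d)\leq nab\,i_g(w)\qquad\mbox{for all }g\in\G .
\]
$(ii)$ If $b>4r$, there is a width $w'$ that fits, not depending on $g$, such that
\[
I_g(d_{w'})\geq\Big(1-\frac{4r}b\Big)I_g(d)\qquad\mbox{for all }g\in\G .
\]
\end{theorem}

\begin{proof}
$(i)$ By Lemma \ref{lem:approx}, applied to the blocks of $d$ and to $s_w$ on a block of length $w$, it suffices to find one $w$ for all simple $g$. Let $u$ be the average of $u_{s_1},\dots,u_{s_n}$. Proposition \ref{prop:key} gives $I_g(d)\leq nab(A+Bu)$ for every $R>r$. If $0<u<1$, take $R=r/u$ and $w=2R$.

If $u=0$, every block has an empty core and $I_g(d)=0$. If $u=1$, use
\[
A+B\leq\frac Rr\,i_g(2R)\leq\frac{R-r}r\sup_\lambda g(\lambda),
\]
where the second inequality comes from setting $y=0$ on the guard area. A simple $g$ is bounded, so $R\downarrow r$ gives $I_g(d)=0$ again. In these two cases any $w$ will do.

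$(ii)$ If $w\leq4r$, put $w'=b/\lfloor b/w\rfloor\geq w$. By Lemma \ref{lem:mono},
\[
i_g(w')/i_g(w)\geq w/w'\geq1-w/b\geq1-4r/b .
\]
If $w>4r$, put $w'=b/\lceil b/w\rceil\leq w$. Then $1/w'\leq1/w+1/b<1/(2r)$, and Lemma \ref{lem:mono} gives
\[
\frac{i_g(w')}{i_g(w)}\geq\frac{1-2r/w'}{1-2r/w}\geq1-\frac{2r/b}{1-2r/w}\geq1-\frac{4r}b .\qedhere
\]
\end{proof}

Thus, up to the factor $1-4r/b$, the designs $d_w$ form a complete class for every criterion that is nondecreasing in the family $\{I_g(d):g\in\G\}$. This includes Bayesian criteria with any prior on $\G$ and maximin criteria over any subset of $\G$.

\section{Optimal designs for known and unknown covariance}\label{sec:opt}

Let $y_g^*=\sup_{w>2r}i_g(w)$, which is finite by Lemma \ref{lem:mono}. By Theorem \ref{thm:class}, this is the supremum of the information per unit area over all two-treatment designs and all block sizes.

\begin{theorem}\label{thm:known}
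Consider Model (\ref{model}) with $g\in\G$ and $t\geq2$. For every design $d$ and every contrast $c$ normalized by $\sum_i|c_i|=2$,
\begin{equation}\label{cbound}
V_d(c)\geq\frac4{nab\,y_g^*}.
\end{equation}
Suppose further that $i_g(w^*)=y_g^*$ for a width $w^*$ that fits.

\noindent$(i)$ If $t=2$, then $d_{w^*}$ is universally optimal among all designs, for every $n\geq1$.

\noindent$(ii)$ Suppose $n_{ij}=nc_i|c_j|$ is an integer whenever $c_i>0>c_j$. Then equality holds in (\ref{cbound}) for the design in which $n_{ij}$ blocks carry treatments $i$ and $j$ in the layout $s_{w^*}$.

\noindent$(iii)$ A design that uses $s_{w^*}$ in every block, with all pairs of treatments equally often, has A-, D-, E- and T-efficiency at least $(t+1)/(2t)$ relative to every design.
\end{theorem}

\begin{proof}
Given $\phi\in\{1,-1\}^t$, merge the treatments of equal sign. The cores can only grow, so (\ref{info}) and Theorem \ref{thm:class} give
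\begin{equation}\label{signs}
\phi'C_d\phi\leq nab\,y_g^* .
\end{equation}
This proves $(i)$. Choosing $\phi$ with $c'\phi=2$ proves (\ref{cbound}).

For $(ii)$, write $c'\phi=\sum(n_{ij}/n)(\phi_i-\phi_j)$ and estimate each difference from its own blocks. The resulting variance is $\sum(n_{ij}/n)^2\cdot4/(n_{ij}ab\,y_g^*)=4/(nab\,y_g^*)$.

For $(iii)$, average (\ref{signs}) over the sign vectors with $|\sum_i\phi_i|\leq1$. After centering, these have squared length at least $t-1/t$. Since $C_d$ has zero row sums, it follows that $\tr C_d\leq nab\,y_g^*\,t/(t+1)$. The stated design has a completely symmetric information matrix with trace $nab\,y_g^*/2$. The four criteria are the harmonic mean, geometric mean, minimum and arithmetic mean of the $t-1$ eigenvalues on contrasts. Each is at most $\tr C_d/(t-1)$, with equality under complete symmetry.
\end{proof}

In practice $g$ is seldom known when the trial is laid out. For $t=2$ define the efficiency ${\rm eff}_g(d)=I_g(d)/(nab\,y_g^*)$. The next theorem gives a rule that requires only $r$: use strips of width $4r$ and harvest the middle half of each.

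\begin{theorem}\label{thm:maximin}
Under Model (\ref{model}) with $t=2$, suppose the width $4r$ fits. Then, for every design $d$,
\[
\inf_{g\in\G}{\rm eff}_g(d)\leq\frac12=\inf_{g\in\G}{\rm eff}_g(d_{4r}).
\]
\end{theorem}

\begin{proof}
We have $i_g(4r)\geq i_g(w)/2$, by the first part of Lemma \ref{lem:mono} if $2r<w\leq4r$ and by the second part if $w\geq4r$. Hence ${\rm eff}_g(d_{4r})\geq1/2$ for all $g\in\G$.

For $g=1$ we have $i_g(w)=1-2r/w$ and $y_g^*=1$. For $g=\lambda$, linear interpolation across the guard area gives $i_g(w)=2/(rw)$ and $y_g^*=1/r^2$. With the width $w$ of Theorem \ref{thm:class}$(i)$, the efficiencies of $d$ under these two covariances are at most $1-2r/w$ and $2r/w$. One of them is at most $1/2$.
\end{proof}

We do not prove that the optimal layouts are unique, and universal optimality for $t\geq3$ remains open.

\section{Examples}\label{sec:example}

Throughout this section $t=2$. The {\it chessboard} of side $w$ assigns the treatments by the sign of $\cos(\pi x_1/w)\cos(\pi x_2/w)$, where $w$ divides $a$ and $b$.

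\subsection{Covariances in $\G$}

\begin{example}
Take white noise plus the de Wijs process, $1/g=\theta_0+\theta_1/\lambda$ with $\theta_0,\theta_1>0$. Put $\kappa^2=\theta_1/\theta_0$ and $x=\kappa(w/2-r)$. Solving equations (\ref{EL}) of the appendix, which here have a single component, gives
\[
\frac1{i_g(w)}=\theta_0\,(x+\kappa r)(\coth x+\kappa r).
\]
The best width is $w^*=2r+2x^*/\kappa$, where $x^*$ is the unique positive root of
\[
\sinh x\cosh x-x=\kappa r\,(1-\sinh^2x).
\]
For $\kappa r=0.1$, $1$ and $10$, the ratio $w^*/r$ is about $11.5$, $3.5$ and $2.2$. Since $\sinh x^*<1$, the harvested part of a strip is always narrower than $1.77/\kappa$.
\end{example}

\begin{example}
Let $g=\lambda$, so that $y_g^*=1/r^2$. For the chessboard of side $w>2r$, put $u=2r/w$ and take $y=\eta(x_1)\eta(x_2)$ in (\ref{info}), where $\eta$ is the piecewise linear minimizer for strips. The mean squares of $\eta$ and of its derivative are $1-2u/3$ and $u/r^2$. The efficiency is therefore at most $2u(1-2u/3)\leq3/4$. Whatever the size of its plots, a chessboard loses at least a quarter of the information that strips can approach.
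\end{example}

\subsection{A covariance outside $\G$}

\begin{example}
Let $g=\lambda^2$, the thin-plate model. Crossing each guard area $|\sigma|<r$ with the cubic $(3\sigma/r-\sigma^3/r^3)/2$ shows that $i_g(w)\leq6/(r^3w)<3/r^4$ for all $w>2r$.

On a chessboard of side $w$, estimate $(\phi_1-\phi_2)/2$ by half the difference of the two core means. The weight function has $L^1$ norm one. So its coefficients are at most $2/\sqrt{ab}$ in absolute value, and they vanish except at the frequencies $(\pi/w)(l,l')$ with $l,l'$ odd. The variance in one block is at most
\[
\frac{4w^4}{\pi^4ab}\sum_{l,l'\ {\rm odd}}\frac1{(l^2+l'^2)^2}\leq\frac{w^4}{\pi^4ab}\Big(\sum_{l\ {\rm odd}}\frac1{l^2}\Big)^2=\frac{w^4}{64\,ab}.
\]
For $w=2.1r$ the information per unit area exceeds $3.29/r^4$. This chessboard beats strips of every width, so Theorem \ref{thm:class} does not extend to all isotropic covariances.
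\end{example}

\subsection{Additive side effects}

\begin{example}
Discarding the guard area need not lose information, even if the additive model of Hedayat, Xu and Zheng (2017) holds. Take their four-neighbor model on a discrete torus of $p$ plots whose sides are multiples of 6. Let the precision matrix be the graph Laplacian $L$, the lattice analogue of $g=\lambda$. Code an array by $z\in\{1,-1\}^p$. Up to a constant, the mean is $\phi z-\gamma Lz$, where $\pm\phi$ are the total effects and $\pm\gamma$ the side effects. The information on $\phi$ per block is
\[
\min_x\,(z-xLz)'L(z-xLz)\leq p\max_{0\leq\lambda\leq8}\lambda(1-\lambda/6)^2=8p/9 ,
\]
and the common choice $x=1/6$ gives the same bound for mixtures of arrays. Now use diagonal strips of three diagonals each, and harvest only the middle diagonals. The harmonic interpolant of $z$ changes by $2/3$ along each of the $2p$ edges. Hence this third of the plots already gives the information $8p/9$.
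\end{example}

\section{Appendix}

Lemma \ref{lem:profile} describes the minimizer for strips and implies Lemma \ref{lem:mono}. Lemma \ref{lem:plane} transplants that minimizer to a system of polygons in the plane and implies Proposition \ref{prop:key}. Its proof comes last, after the analytic estimates of Lemma \ref{lem:corr} and the geometric estimates of Lemmas \ref{lem:parallel} and \ref{lem:top}.

Fix $R>r$ and a simple $g(\lambda)=m_0+\sum_{j=1}^Jm_j\lambda/(\lambda+\kappa_j^2)$, with $m_j,\kappa_j>0$ for $j\geq1$. Sums over $j$ run from 1 to $J$. For functions $y$ and $v=(v_1,\dots,v_J)$ put
\[
e(y,v)=m_0y^2+\sum_jm_j\big\{(y-v_j)^2+\kappa_j^{-2}|\nabla v_j|^2\big\}\geq0 .
\]
Minimizing coefficient by coefficient over $v_j\in H^1(\Omega)$ gives
\begin{equation}\label{local}
\min_v\int_\Omega e(y,v)=\sum_{l\geq0}g(\lambda_l)\hat y_l^2\geq E_g(y),
\end{equation}
and the same identity holds on an interval.

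Let $(\eta,\psi)$ minimize $\int_{-R}^Re(\eta,\psi)\,d\sigma$ subject to $\eta(\sigma)=\sgn\sigma$ for $r\leq|\sigma|\leq R$. The problem is quadratic and coercive, so the minimizer is unique and hence odd. By (\ref{strip}) and (\ref{local}), the minimum is $2H$, where $H=R\,i_g(2R)$. Extend $\eta$ and $\psi_j$ by constants beyond $\pm R$. From now on a prime denotes a derivative. Write
\[
p_j=\psi_j',\qquad c_j=1-\psi_j(R),\qquad K=\sum_jm_j\kappa_j^{-2}p_j^2,\qquad A=m_0+\sum_jm_jc_j^2 .
\]
The Green function of $-d^2/d\sigma^2+\kappa_j^2$ on $[-R,R]$ with zero boundary values is
\[
W_j(\sigma,x)=\frac{\sinh\{\kappa_j(R+\min(\sigma,x))\}\,\sinh\{\kappa_j(R-\max(\sigma,x))\}}{\kappa_j\sinh(2\kappa_jR)} .
\]

\begin{lemma}\label{lem:profile}
$(i)$ We have $c_j\geq0$, and $1-\psi_j=c_j\cosh\{\kappa_j(R-\sigma)\}$ on $[r,R]$. The measure $d\eta$ is nonnegative, even, supported on $[-r,r]$ and has no atom at $0$. On $[-R,R]$,
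\begin{equation}\label{green}
p_j(\sigma)=\kappa_j^2\int W_j(\sigma,x)\,d\eta(x).
\end{equation}
$(ii)$ There are a constant $B$ and an even function $f$ with $\int_0^\infty f=0$ such that
\begin{equation}\label{split}
e(\eta,\psi)=A+B\,1_{\{|\sigma|<r\}}+f(\sigma),\qquad\sigma\in\R .
\end{equation}
The function $f$ is nondecreasing on $[0,r)$. On $[r,\infty)$ it equals $2K$, is nonincreasing, and vanishes beyond $R$. Also $AR+Br=H$.

\noindent$(iii)$ $A$, $B$ and $H$ are smooth functions of $(r,R)$, and $\partial H/\partial R=A$.
\end{lemma}

\begin{proof}
The Euler--Lagrange equations are
\begin{equation}\label{EL}
\begin{gathered}
p_j'=\kappa_j^2(\psi_j-\eta)\ \mbox{ on }(-R,R),\qquad p_j(\pm R)=0,\\
m_0\eta+\sum_jm_j(\eta-\psi_j)=0\ \mbox{ on }(-r,r).
\end{gathered}
\end{equation}

$(i)$ Truncation to $[-1,1]$ does not increase $e$, so $|\eta|,|\psi_j|\leq1$ and $c_j\geq0$. The formula on $[r,R]$ follows from (\ref{EL}), and it gives $p_j(\pm r)\geq0$. On $(-r,r)$ the solution is smooth and $(\eta',p)$ satisfies the same linear equations as $(\eta,\psi)$. So $(\eta',p)$ is the unique minimizer of $\int_{-r}^re$ with the boundary values $p_j(\pm r)$. Taking absolute values preserves these values and does not increase $e$. Hence $\eta'\geq0$ on $(-r,r)$. The jumps of $\eta$ at $\pm r$ are nonnegative because $|\eta|\leq1$. Differentiating (\ref{EL}) gives $-p_j''+\kappa_j^2p_j=\kappa_j^2\,d\eta$, which is (\ref{green}).

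$(ii)$ By $(i)$, $e-2K=A$ for $|\sigma|\geq r$, and $K$ is nonincreasing on $[r,\infty)$ and zero beyond $R$. On $(-r,r)$, equations (\ref{EL}) show that $e-2K$ has derivative zero and that
\[
K''=2m_0\eta'^2+2\sum_jm_j\big\{(\eta'-p_j)^2+\kappa_j^{-2}p_j'^2\big\}\geq0 .
\]
As $K$ is even, it is nondecreasing on $[0,r)$. Take $f=2K-\big(r^{-1}\int_0^R2K\big)1_{\{|\sigma|<r\}}$. Then (\ref{split}) holds with a constant $B$, and integration over $[0,R]$ gives $H=AR+Br$.

$(iii)$ Map $[-R,-r]$, $[-r,r]$ and $[r,R]$ affinely onto fixed intervals. The problem becomes a coercive quadratic problem on a fixed affine Hilbert space, with coefficients smooth in $(r,R)$. Its solution is therefore smooth in $(r,R)$, and so are $H$, $c_j$, $A$ and $B$. The extended pair $(\eta,\psi)$ is admissible on every interval $[-R-\epsilon,R+\epsilon]$ with $|\epsilon|$ small. Hence $H(R+\epsilon)\leq H(R)+A\epsilon+o(\epsilon)$ for both signs of $\epsilon$, which forces $\partial H/\partial R=A$.
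\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mono}}]
For simple $g$ we have $e\geq A\geq0$ on $[r,R]$, so $0\leq\partial H/\partial R\leq H/(R-r)$. Thus $H$ is nondecreasing in $R$ and $H/(R-r)$ is nonincreasing. These are the two assertions with $w=2R$. Lemma \ref{lem:approx} extends them to $\G$.
\end{proof}

Let $\Gamma\subset\R^2$ be a nonempty finite union of disjoint simple closed polygons. Put $z(x)=1$ if an even number of the polygons enclose $x$, and $z(x)=-1$ otherwise. Let $T=\{x:\dist(x,\Gamma)<r\}$, with area $|T|$. Call $\Gamma$ {\it $r$-reduced} if every component of $\R^2\setminus\Gamma$ contains a point at distance at least $r$ from $\Gamma$.

\begin{lemma}\label{lem:plane}
If $\Gamma$ is $r$-reduced, there are a measurable $y$ and Lipschitz functions $v_j$ on $\R^2$, with $|y|\leq1$ and $|v_j|\leq1-c_j$, such that $y=z$ outside $T$, $e(y,v)=A$ at distance greater than $R$ from $\Gamma$, and
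\begin{equation}\label{plane}
\int_{\R^2}\{e(y,v)-A\}\leq B\,|T| .
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:key}}]
The identity in (\ref{key}) is $AR+Br=H$. If a core is empty, then $I_g(s)=0$ and we take $u_s=0$. Suppose both are nonempty.

For an integer $q\geq2$, tile $\Omega_q=[0,qa]\times[0,qb]$ with $q^2$ copies of $\Omega$ by repeated reflection. Let $S_i^q$ be the union of the copies of $S_i$. The map that folds $\Omega_q$ onto $\Omega$ does not increase distances, so $\dist(S_1^q,S_2^q)\geq2r$. Put $r_q=r(1-1/q)$. Choose a bounded open set that contains the $r_q$-neighborhood of $S_2^q$, lies in its $r$-neighborhood, and has as boundary a finite union $\Gamma$ of disjoint simple polygons. Then $z=1$ on $S_1^q$, $z=-1$ on $S_2^q$, and both sets are at distance at least $r_q$ from $\Gamma$.

If a component of $\R^2\setminus\Gamma$ has no point at distance at least $r_q$ from $\Gamma$, delete the polygons that bound it. Such a component is bounded and contains no core point. The deletion leaves $z$ unchanged on all other components and does not decrease distances to $\Gamma$. After finitely many deletions $\Gamma$ is $r_q$-reduced. Let $T_q$ be its $r_q$-neighborhood, and let $u_s$ be the limit of $|T_q|/(q^2ab)$ along a convergent subsequence. This construction involves neither $g$ nor $R$. Clearly $u_s\leq1$. Each copy of $\Omega$ contains points of both signs and so meets $\Gamma$, which gives $u_s>0$.

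Apply Lemma \ref{lem:plane} with $r_q$ in place of $r$, and denote the constants by $A_q$ and $B_q$. We have $e=A_q$ outside the $(r+R)$-neighborhood of $\Omega_q$, whose area is $q^2ab+O(q)$. On each copy of $\Omega$, the function $y$ is admissible in the definition of $I_g(s)$. By (\ref{local}), (\ref{plane}) and $e\geq0$,
\[
q^2I_g(s)\leq\int_{\Omega_q}e(y,v)\leq A_q\{q^2ab+O(q)\}+B_q|T_q| .
\]
Divide by $q^2$ and pass to the limit, using $A_q\to A$ and $B_q\to B$.
\end{proof}

It remains to prove Lemma \ref{lem:plane}. The natural choice is to compose $(\eta,\psi)$ with the signed distance to $\Gamma$. If $\Gamma$ bounds a disc of radius $\rho<R$, this choice violates (\ref{plane}). We repair it by subtracting from $\psi_j$ the reflection of its unused part. Given $\rho\geq r$, define on $(-\infty,\rho]$
\[
\alpha_j(\sigma)=\psi_j(R)-\psi_j(2\rho-\sigma)=c_j\{\cosh(\kappa_j\tau)-1\},\qquad\tau=\max(R-2\rho+\sigma,\,0),
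\]
\[
Q=\sum_jm_j\kappa_j^{-2}(\alpha_j'^2+\kappa_j^2\alpha_j^2),\qquad N=2\sum_jm_j\kappa_j^{-2}p_j\alpha_j .
\]
If $\tau>0$ then $|\sigma|<R$, so (\ref{EL}) and (\ref{split}) give
\begin{equation}\label{corrected}
e(\eta,\psi-\alpha)=A+B\,1_{\{|\sigma|<r\}}+f+Q-N'\qquad\mbox{a.e. on }(-\infty,\rho].
\end{equation}
For $\sigma\geq0$ put $\Lambda(\sigma)=\int_\sigma^\infty f=-\int_0^\sigma f$. By Lemma \ref{lem:profile}$(ii)$, $\Lambda$ is concave on $[0,r]$ with $\Lambda(0)=0$, and it is nonincreasing and nonnegative on $[r,\infty)$. In particular $\Lambda\geq0$ everywhere. For $0\leq\sigma\leq\rho$ put $M(\sigma)=\int_0^\sigma Q\geq0$.

\begin{lemma}\label{lem:corr}
For every $\rho\geq r$ the following hold.

\noindent$(i)$ $p_j\geq\alpha_j'$ and $|\psi_j-\alpha_j|\leq1-c_j$ on $(-\infty,\rho]$.

\noindent$(ii)$ $N'\geq0$ a.e. on $(-\infty,\rho)$, and $N'\geq Q$ a.e. on $(-\infty,0)$.

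\noindent$(iii)$ $\int_{-\sigma}^\sigma(N'-Q)\geq0$ for $0\leq\sigma\leq\rho$.

\noindent$(iv)$ $M\leq\Lambda$ on $[0,\rho]$.

\noindent$(v)$ $\int_{-\infty}^\rho(f+Q-N')(\sigma)\,(\rho-\sigma)\,d\sigma\leq0$.
\end{lemma}

\begin{proof}
We omit the index $j$ when treating one term. The function $\alpha$ is convex and $0\leq\kappa\alpha\leq\alpha'=p(2\rho-\sigma)$. The pointwise assertions are immediate where $\tau=0$, so in $(i)$ and $(ii)$ we assume $2\rho-R<\sigma\leq\rho$.

$(i)$ For $|x|\leq r$, consider $D(\sigma)=W(\sigma,x)-W(2\rho-\sigma,x)$ on $[2\rho-R,\rho]$. Since $x\leq\rho$, it satisfies $-D''+\kappa^2D\geq0$ in the interior, and it is nonnegative at both ends. By the maximum principle,
\begin{equation}\label{reflect}
W(\sigma,x)\geq W(2\rho-\sigma,x).
\end{equation}
Together with (\ref{green}) this gives $p\geq\alpha'$. Hence $\psi-\alpha$ is nondecreasing. It starts from $-(1-c)$ and is at most $\psi\leq1-c$.

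$(ii)$ The logarithmic derivative of $W(\cdot,x)$ is at least $-\kappa\coth\{\kappa(R-\sigma)\}$, and that of $\alpha$ is $\kappa\coth(\kappa\tau/2)$. Since $\tau\leq R-\sigma$, the product $W(\cdot,x)\alpha$ is nondecreasing for each $x$. Thus $(p\alpha)'\geq0$.

Now let $\sigma<0$, and let $p_+$ be the part of the integral (\ref{green}) over $x>0$. By the preceding paragraph, $(p\alpha)'\geq(p_+\alpha)'$. On $(-R,0)$ the function $p_+$ is a nonnegative multiple of $\sinh\{\kappa(R+\sigma)\}$, so $p_+'\geq\kappa p_+$. Moreover
\[
p_+(\sigma)\geq p_+(2\rho-\sigma)\geq p(2\rho-\sigma)/2=\alpha'(\sigma)/2 .
\]
The first inequality is (\ref{reflect}). The second holds because $d\eta$ is even and $W(2\rho-\sigma,\cdot)$ is increasing on $[-r,r]$. Therefore
\[
2(p\alpha)'\geq2p_+(\alpha'+\kappa\alpha)\geq\alpha'(\alpha'+\kappa\alpha)\geq\alpha'^2+\kappa^2\alpha^2 .
\]

$(iii)$ Since $p$ is even and $\alpha$ is convex, part $(i)$ gives
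\[
\int_{-\sigma}^\sigma2(p\alpha)'=2p(\sigma)\int_{-\sigma}^\sigma\alpha'\geq\int_{-\sigma}^\sigma2\alpha'^2\geq\int_{-\sigma}^\sigma(\alpha'^2+\kappa^2\alpha^2).
\]

$(iv)$ For $\sigma\leq\rho$ we have $2\rho-\sigma\geq r$, and so
\begin{equation}\label{tail}
Q(\sigma)\leq2\sum_jm_j\kappa_j^{-2}\alpha_j'(\sigma)^2=f(2\rho-\sigma).
\end{equation}
For $r\leq\sigma\leq\rho$ this yields $M(\sigma)\leq\Lambda(2\rho-\sigma)\leq\Lambda(\sigma)$. On $[0,r]$ the function $\Lambda-M$ is concave, because $Q$ is nondecreasing, and it is nonnegative at both ends.

$(v)$ As $f$ is even with integral zero, $\int_\R f(\sigma)(\rho-\sigma)\,d\sigma=0$. Hence
\[
\int_{-\infty}^\rho f(\sigma)(\rho-\sigma)\,d\sigma=\int_{-\infty}^\rho f(2\rho-\sigma)(\rho-\sigma)\,d\sigma .
\]
Use the identity in (\ref{tail}), and integrate the term with $N'$ by parts. The integral in $(v)$ becomes the sum over $j$ of $m_j\kappa_j^{-2}$ times
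\[
\int_{-\infty}^\rho(3\alpha'^2+\kappa^2\alpha^2)(\rho-\sigma)\,d\sigma-2\int_{-\infty}^\rho p\,\alpha\,d\sigma .
\]
The formula for $\alpha$ gives $(\alpha^2)''=3\alpha'^2+\kappa^2\alpha^2$, so the first integral equals $\alpha(\rho)^2$. By $(i)$, $2\int p\alpha\geq2\int\alpha'\alpha=\alpha(\rho)^2$.
\end{proof}

We turn to the geometry. Let $\delta(x)=-z(x)\dist(x,\Gamma)$, so that each set $\{\delta>\sigma\}$ is bounded. Let $\ell(\sigma)$ be the length of $\{\delta=\sigma\}$. Let $\chi(\sigma)$ be the Euler characteristic of $\{\delta>\sigma\}$, which is its number of components minus its number of holes.

The function $\delta$ is semialgebraic, since $\Gamma$ is polygonal. Apart from finitely many exceptional levels, $\{\delta=\sigma\}$ is the boundary of $\{\delta>\sigma\}$ and consists of finitely many disjoint Jordan curves, made of segments and circular arcs that vary smoothly with $\sigma$. Pointwise statements below refer to the nonexceptional levels. The next lemma is the classical inequality for parallel curves (Sz.-Nagy, 1959; Hartman, 1964). We recall its proof for polygons.

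\begin{lemma}\label{lem:parallel}
The function $\ell$ has locally bounded variation. As measures, $d\ell\leq-2\pi\chi\,d\sigma$ on $(0,\infty)$ and $d\ell\geq-2\pi\chi\,d\sigma$ on $(-\infty,0)$.
\end{lemma}

\begin{proof}
On either side of $\Gamma$, the level curves are swept out by normal rays from the edges and by fans of rays from the vertices. Each ray is stopped when it ceases to minimize the distance. So $\ell=\ell_1+|\sigma|\ell_2$, where the surviving edge length $\ell_1$ and the surviving angle $\ell_2$ are bounded and nonincreasing in $|\sigma|$. Thus $\ell$ has locally bounded variation and can only jump down as $|\sigma|$ increases.

Between exceptional levels, as $|\sigma|$ increases, an arc of angle $\theta$ gains length at rate $\theta$. A corner with turning angle $\theta$ removes length at rate $2\tan(\theta/2)\geq\theta$. Orient the curves as the boundary of $\{\delta>\sigma\}$, so that their total turning is $2\pi\chi(\sigma)$. For $\sigma>0$ the corners turn positively and the arcs negatively, and for $\sigma<0$ the reverse holds. Hence $d\ell/d|\sigma|\leq-2\pi\chi(\sigma)\sgn\sigma$.
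\end{proof}

Suppose $\Gamma$ is $r$-reduced. Put $\rho=\max\delta\geq r$ and $\ell_0(\sigma)=2\pi(\rho-\sigma)$. For $\sigma<r$, let $\nu(\sigma)$ be the number of components of $\{\delta>\sigma\}$ that contain a point with $\delta\geq r$. Then $\nu\geq1$, and $\nu$ is nondecreasing.

\begin{lemma}\label{lem:top}
Suppose $\Gamma$ is $r$-reduced and $T$ is connected.

\noindent$(i)$ $\chi(\sigma)\leq1$ for $\sigma<-r$, and $\chi(\sigma)\geq1$ for $r<\sigma<\rho$.

\noindent$(ii)$ $\chi(-\sigma)\leq\chi(\sigma)$ and $\chi(-\sigma)\leq\nu(-\sigma)$ for $0<\sigma<r$.

\noindent$(iii)$ $\ell\geq\ell_0$ on $(-\infty,\rho)$, and $\ell(\sigma)-\ell_0(\sigma)\geq2\pi\{\nu(\sigma)-1\}(r-\sigma)$ for $\sigma<r$.
\end{lemma}

\begin{proof}
$(i)$ Every point is joined to $\Gamma$ by a segment along which $|\delta|$ decreases. Since $T$ is connected, $\{\delta>\sigma\}$ is connected for $\sigma<-r$, and $\{\delta\leq\sigma\}$ is connected for $\sigma>r$. In the second case $\{\delta>\sigma\}$ has no holes, and it is nonempty if $\sigma<\rho$.

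$(ii)$ The difference $\chi(-\sigma)-\chi(\sigma)$ is the Euler characteristic of $\{|\delta|\leq\sigma\}$. Each component of this set contains a polygon of $\Gamma$, and that polygon encloses a point with $|\delta|\geq r>\sigma$. So each component has a hole, and the difference is at most zero. Next, each component of $\{\delta>-\sigma\}$ contains a component of $\{\delta>0\}$, and hence a point with $\delta\geq r$. So $\nu(-\sigma)$ counts all the components, and is at least $\chi(-\sigma)$.

$(iii)$ A component of $\{\delta>\sigma\}$ that contains $x$ also contains the open disc with center $x$ and radius $\delta(x)-\sigma$. Its boundary therefore has length at least $2\pi\{\delta(x)-\sigma\}$. Apply this to a point where $\delta=\rho$, and to a point with $\delta\geq r$ in each of the other components counted by $\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:plane}}]
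{\it Case $(a)$: $T$ is connected.} With $\rho=\max\delta$, take
\[
y=-\eta(\delta),\qquad v_j=-(\psi_j-\alpha_j)(\delta).
\]
All assertions except (\ref{plane}) follow from Lemma \ref{lem:profile} and Lemma \ref{lem:corr}$(i)$. On $(-\infty,\rho)$ put
\[
h=f+Q\,1_{\{\sigma>0\}},\qquad\zeta=N'-Q\,1_{\{\sigma<0\}} .
\]
Then $\zeta\geq0$ by Lemma \ref{lem:corr}$(ii)$, and $h-\zeta=f+Q-N'$. Since $|\nabla\delta|=1$ a.e., (\ref{corrected}) and the coarea formula give
\[
\int_{\R^2}\{e(y,v)-A\}=B|T|+\int_{-\infty}^\rho(h-\zeta)\,\ell\,d\sigma .
\]
By Lemma \ref{lem:corr}$(v)$, $\int_{-\infty}^\rho(h-\zeta)\ell_0\leq0$. So it suffices to show that
\begin{equation}\label{goal}
\int_{-\infty}^\rho h\,(\ell-\ell_0)\,d\sigma\leq\int_{-\infty}^\rho\zeta\,(\ell-\ell_0)\,d\sigma .
\end{equation}

Let $F(\sigma)=\int_0^\sigma h$. For $\sigma\leq0$ we have $F(\sigma)=\Lambda(-\sigma)\geq0$, which vanishes for $\sigma\leq-R$. On $[0,\rho]$ we have $F=M-\Lambda\leq0$, by Lemma \ref{lem:corr}$(iv)$. Integrate by parts on each side of $0$. The only boundary term is $F(\rho)\ell(\rho-)\leq0$, so Lemma \ref{lem:parallel} gives
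\[
\int_{-\infty}^\rho h\,\ell\,d\sigma\leq2\pi\int_{-\infty}^\rho F\chi\,d\sigma,\qquad\mbox{while}\qquad\int_{-\infty}^\rho h\,\ell_0\,d\sigma=2\pi\int_{-\infty}^\rho F\,d\sigma .
\]
By Lemma \ref{lem:top}$(i)$, $F\cdot(\chi-1)\leq0$ where $|\sigma|>r$. Using next Lemma \ref{lem:top}$(ii)$ and $\Lambda\geq M\geq0$, we obtain
\begin{align*}
\frac1{2\pi}\int_{-\infty}^\rho h\,(\ell-\ell_0)\,d\sigma
&\leq\int_0^r\Big[\Lambda(\sigma)\{\chi(-\sigma)-1\}-\{\Lambda(\sigma)-M(\sigma)\}\{\chi(\sigma)-1\}\Big]d\sigma\\
&\leq\int_0^rM(\sigma)\{\chi(-\sigma)-1\}\,d\sigma\\
&\leq\int_0^rM(\sigma)\{\nu(-\sigma)-1\}\,d\sigma .
\end{align*}
Lemma \ref{lem:corr}$(iii)$ says that $M(\sigma)\leq\int_{-\sigma}^\sigma\zeta$. Since $\zeta\geq0$, and $\nu-1$ is nonnegative and nondecreasing, the last integral is at most
\[
\int_0^r\int_{-\sigma}^\sigma\zeta(x)\{\nu(x)-1\}\,dx\,d\sigma=\int_{-r}^r\zeta(x)\{\nu(x)-1\}(r-|x|)\,dx .
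\]
By Lemma \ref{lem:top}$(iii)$, this is at most $(2\pi)^{-1}\int_{-\infty}^\rho\zeta\,(\ell-\ell_0)$. This proves (\ref{goal}).

{\it Case $(b)$: $T$ is not connected.} We use induction on the number of components of $T$. Split $\Gamma$ into two nonempty families $\Gamma^{(1)}$ and $\Gamma^{(2)}$ whose $r$-neighborhoods $T^{(1)}$ and $T^{(2)}$ are disjoint. Both families are $r$-reduced, because deleting polygons enlarges the complementary components and does not decrease distances. Let $(y^{(1)},v^{(1)})$ and $(y^{(2)},v^{(2)})$ be the functions constructed for them, and set
\[
y=y^{(1)}y^{(2)},\qquad v_j=\sgn\big(v_j^{(1)}v_j^{(2)}\big)\min\big(|v_j^{(1)}|,|v_j^{(2)}|\big).
\]
Then $y=z$ outside $T$, the $v_j$ are Lipschitz, and the bounds on $|y|$ and $|v_j|$ hold. In case $(a)$ we had $v_j=(1-c_j)z$ at distance greater than $R$ from $\Gamma$. This property is inherited, so $e=A$ there. Since $|T|=|T^{(1)}|+|T^{(2)}|$, it remains to show that, almost everywhere,
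\begin{equation}\label{subadd}
e(y,v)-A\leq\{e(y^{(1)},v^{(1)})-A\}+\{e(y^{(2)},v^{(2)})-A\}.
\end{equation}

For the gradient terms, $|\nabla v_j|^2\leq|\nabla v_j^{(1)}|^2+|\nabla v_j^{(2)}|^2$ a.e., because $v_j$ always equals one of $\pm v_j^{(1)},\pm v_j^{(2)}$. For the other terms, fix a point. It lies outside one of the two neighborhoods, say $T^{(2)}$. Then $|y^{(2)}|=1$, and the terms with $m_0$ in (\ref{subadd}) agree.

Fix $j$ and omit it. Changing the sign of either pair changes the sign of $(y,v)$, so we may assume $y^{(2)}=1$ and $v^{(1)}\geq0$. Then $y=y^{(1)}$, and we need
\[
(y-v)^2-(y-v^{(1)})^2\leq(1-v^{(2)})^2-c^2 .
\]
If $v=v^{(1)}$, this holds because $v^{(2)}\leq1-c$. Otherwise $v^{(2)}\leq v<v^{(1)}\leq1-c$. Since $y\leq1$, the left side equals
\[
(v^{(1)}-v)(2y-v^{(1)}-v)\leq(1-v)^2-(1-v^{(1)})^2\leq(1-v^{(2)})^2-c^2 .
\]
This proves (\ref{subadd}) and the lemma.
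\end{proof}

\bigskip
\noindent{\bf References}
\bigskip

\rf A calibration approach to lamellar minimizers of the Ohta--Kawasaki and Yukawa energies (2026). Preprint, arXiv:2612.39434.

\rf Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced designs for total effects. {\it Ann. Statist.} {\bf 32} 1650--1661.

\rf Besag, J. and Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. {\it Biometrika} {\bf 92} 909--920.

\rf Cao, Z., Rakshit, S., Kachigunda, B., Easton, J. and Gibberd, M. (2026). Statistical elements of a successful farm-scale trial. Preprint, arXiv:2610.38297.

\rf Hartman, P. (1964). Geodesic parallel coordinates in the large. {\it Amer. J. Math.} {\bf 86} 705--727.

\rf Hayes, R. J. and Moulton, L. H. (2017). {\it Cluster Randomised Trials}, 2nd ed. Chapman and Hall/CRC, Boca Raton.

\rf Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs for the two-dimensional interference model. arXiv:1705.08074.

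\rf Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In {\it A Survey of Statistical Design and Linear Models} (J. N. Srivastava, ed.). North-Holland, Amsterdam.

\rf Kong, X., Yuan, M. and Zheng, W. (2021). Approximate and exact designs for total effects. {\it Ann. Statist.} {\bf 49} 1594--1625.

\rf Langton, S. (1990). Avoiding edge effects in agroforestry experiments; the use of neighbour-balanced designs and guard areas. {\it Agroforestry Systems} {\bf 12} 173--185.

\rf Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. {\it Ann. Statist.} {\bf 50} 3064--3087.

\rf Leung, M. P. (2025). Cluster-randomized trials with cross-cluster interference. Preprint, arXiv:2310.18836.

\rf McCullagh, P. and Clifford, D. (2006). Evidence for conformal invariance of crop yields. {\it Proc. R. Soc. A} {\bf 462} 2119--2143.

\rf Payne, L. E. and Weinberger, H. F. (1961). Some isoperimetric inequalities for membrane frequencies and torsional rigidity. {\it J. Math. Anal. Appl.} {\bf 2} 210--216.

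\rf P\'olya, G. (1960). Two more inequalities between physical and geometrical quantities. {\it J. Indian Math. Soc.} {\bf 24} 413--419.

\rf Reggiani, D. (2026). Global minimality of lamellae for isotropic Ohta--Kawasaki and Yukawa energies. Preprint, arXiv:2610.08485.

\rf Savo, A. (2001). Lower bounds for the nodal length of eigenfunctions of the Laplacian. {\it Ann. Global Anal. Geom.} {\bf 19} 133--151.

\rf Schilling, R. L., Song, R. and Vondra\v cek, Z. (2012). {\it Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, Berlin.

\rf Smith, H. F. (1938). An empirical law describing heterogeneity in the yields of agricultural crops. {\it J. Agric. Sci.} {\bf 28} 1--23.

\rf Sz.-Nagy, B. (1959). \"Uber Parallelmengen nichtkonvexer ebener Bereiche. {\it Acta Sci. Math. (Szeged)} {\bf 20} 36--47.

\rf Watson, S. I., Hancock, P., Fraser-Govil, J., DeWalt, K. and Smith, T. A. (2026). Embracing spillover: Spatial effects in experiments. Preprint, arXiv:2607.06506.

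\rf Whittle, P. (1956). On the variation of yield variance with plot size. {\it Biometrika} {\bf 43} 337--343.

\end{document}
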